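# No Talk, No Trees: Achieving the Dynamic Capacity Region of Multiplayer Bandits at Any Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N$ cooperative agents sit in a metric space and repeatedly play an unknown game in which distant agents affect each other little. Agent $n$ sees only its own noisy reward and needs a long-run average reward of $\lambda_n$, its quality of service (QoS). We determine exactly on which families of networks every $\boldsymbol\lambda$ in the dynamic capacity region can be learned with a QoS regret that does not grow with $N$. They are the *tree-free* families, in which no fixed interaction range accommodates arbitrarily deep binary trees. On a tree-free family the agents need no communication, identifiers, shared randomness or knowledge of $N$, provided that each can affect, possibly through others, the agents that affect it. The expected QoS regret of every agent, summed over all turns, is then bounded independently of $N$. For interactions of finite range, one parameter-free algorithm achieves this on all tree-free families at once. On every other family no such bound is possible, even for a known collision channel with identifiers, shared randomness and unlimited messages between neighbors. The main step is geometric: if deep trees are excluded, anonymous agents can locally form bounded clusters so that *every* agent is rarely on a cluster boundary, even when the network grows exponentially.

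## 1 Introduction

Picture a very large population of radios or robots, each interfering with, or helping, those nearby. Every device was promised some average reward, and all of them run the same program. A device does not know how many others there are, where it is, or who its neighbors are. It can only pick actions and measure how well it did.

Bistritz and Bambos [1] showed that cooperative agents can learn to meet any QoS vector that time-sharing makes strictly feasible, in an arbitrary unknown game. Their agents have identifiers and exchange numbers in every turn. When few action profiles are nearly optimal, their guarantee also requires epochs of length exponential in the number of agents $N$. They single out low communication and scalability as design goals, and suggest structured games as the way forward.

Some structure is needed, since a general game can hide its only good profile among exponentially many. The structure that large systems usually have is locality. Under locality one can hope for the ideal on both counts: no communication and no dependence on $N$.

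*The goal of this paper is to determine exactly on which networks this ideal can be attained.*

### 1.1 Our Contributions

Time-sharing suggests a route to scalability. The agents split into small clusters, each cluster serves its interior members, and the agents take turns being on a boundary. The difficulty is to arrange these turns fairly when nobody has a map. **Our main observation is that deep binary trees are the only obstruction.** We prove the following.

- **A dichotomy (Theorem 1).** On a tree-free family, silent anonymous agents achieve the whole capacity region of every local game with feedback, with QoS regret independent of $N$. On any other family, even well-informed communicating agents cannot.
- **One algorithm for all good networks (Theorem 2).** For finite-range interactions, its only inputs are the agent's target and the number of actions. Each agent's QoS regret eventually stays at zero. Under polynomial growth, a tuned version has a bound that is polynomial in the inverse margin.
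- **General games without communication (Corollary 1).** In the unstructured games of [1], messages can be dropped exactly when every influence lies on a directed cycle of influences.

These results concern what is achievable. The constants are very large, and the computation per agent, although independent of $N$, is not efficient.

### 1.2 Related Work

Signalling through rewards is a familiar tool in the collision model [2], and decentralized learning has been used to stabilize queues that compete for servers [3, 4]. For general interdependent games, payoff-based dynamics can select efficient profiles [5] and efficient time-sharing schedules [6]. One-bit messages can replace interdependence [7, 8]. The guarantees in all these works are asymptotic or depend on $N$.

Guarantees independent of network size are known when the model is given and neighbors communicate. Jung and Shah [9] used random partitions for scheduling on graphs of polynomial growth, and our cluster-and-solve scheme follows this idea. Floréen et al. [10] gave a local approximation scheme for max-min linear programs under slow growth, together with a lower bound on tree-like instances. We locate the exact boundary between these two behaviors for the QoS problem, and do so without communication or a known model.

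Closest in spirit is the theorem of Hutchcroft, Rospuskova and Tamuz [11] that local coordination is possible exactly on amenable (hyperfinite) families. There the loss is averaged over the network and the strategies may depend on the graph, so bounded-degree finite trees are a good family. A QoS guarantee must hold for each agent, and trees become the obstruction.

Our geometric step constructs witnesses to Yu's Property A [12]. Their *existence* on tree-free families follows from Romero, Wrochna and Živný [13] and Elek [14]; see also [15]. We need more, namely that a vertex can compute its witness from a bounded neighborhood. Local constructions were known for doubling graphs, subexponential growth and actions of amenable groups [16, 17]. Tree-freeness is a finitary form of supramenability [18].

Several tools are borrowed. The matching argument in Lemma 1 is classical [18, 19]. Lemma 2 combines the weight bands of [13], the carving argument of [14], Maharam's extension [20], and the duality between measurable and topological amenability [21]. We turn witnesses into clusters by min-hashing [22], as in [17]. The converse is an indistinguishability argument in the style of [10, 23].

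## 2 Problem Formulation

At each turn $t\ge1$, each agent $n\in\mathcal N=\{1,\dots,N\}$ picks $a_n(t)\in\{0,\dots,K-1\}$, where $K\geq2$. It observes a reward $r_n(t)\in[0,1]$ whose conditional mean, given the past and the profile $\boldsymbol a(t)$, is $\mu_n(\boldsymbol a(t))$. The functions $\mu_n$ are unknown. We use the objective of [1].

**Definition 1.** The *margin* of $\boldsymbol\lambda\in[0,1]^N$ and the *QoS regret* of agent $n$ are
$$\delta(\boldsymbol\lambda)=\max_{p}\min_n\Big(\sum_{\boldsymbol a}p(\boldsymbol a)\mu_n(\boldsymbol a)-\lambda_n\Big),\qquad R_n(t)=\max\Big\{0,\ \lambda_nt-\sum_{i=1}^tr_n(i)\Big\},$$
where $p$ ranges over distributions on profiles. The *dynamic capacity region* is the set of $\boldsymbol\lambda$ with $\delta(\boldsymbol\lambda)>0$.

**Definition 2.** A *deployment* $X$ is a finite metric space whose points are the agents. The graph $X_\rho$ joins distinct agents at distance at most $\rho$. Let $\mathsf T_h$ be the complete binary tree of depth $h$. A family $\mathcal X$ of deployments is *tree-free* if for every $\rho$ there is an $h$ such that no $X_\rho$ with $X\in\mathcal X$ contains $\mathsf T_h$ as a subgraph.

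Subgraphs need not be induced. Let $V(\rho)$ be the supremum of the sizes of the closed balls of radius $\rho$ in the family. It is finite for a tree-free family, because such a ball is a clique of $X_{2\rho}$. Conversely, a copy of $\mathsf T_h$ in $X_\rho$ forces $V(h\rho)\ge2^h$. So every family of subexponential growth is tree-free, as is every finite family.

**Definition 3.** For $m\ne n$, the *influence* $I(m\to n)$ is the largest change in $\mu_n$ caused by changing $a_m$ alone. Let $\tau(\rho)$ decrease to $0$ as $\rho\to\infty$, and let $L:(0,1]\to\{1,2,\dots\}$. The class $\mathfrak G(\mathcal X,K,\tau,L)$ consists of the $K$-action games on deployments in $\mathcal X$ with two properties.

- **Locality.** If two profiles agree on all agents within distance $\rho$ of $n$, their values of $\mu_n$ differ by at most $\tau(\rho)$.
- **Feedback.** If $I(m\to n)\ge\gamma$, there is a directed path from $n$ back to $m$ with at most $L(\gamma)$ steps, each of influence at least $1/L(\gamma)$.

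The class has *finite range* if $\tau(\rho)=0$ for some $\rho$.

An algorithm is *silent* if all agents run the same program, which sees only $K$, the agent's own target, the turn number, private coins and the agent's own rewards. The indices $n$ exist only in the analysis.

For the converse we use an easier problem and stronger agents. In the *collision game* on a conflict graph, $K=2$, and an agent gets reward $1$ if it plays $1$ while all its neighbors play $0$. Otherwise it gets $0$. On a forest, alternating between the two color classes gives everyone $1/2$, so $\lambda_n\equiv0.48$ has margin at least $0.02$.

In an *informed* algorithm, the agents have arbitrarily assigned distinct identifiers $1,\dots,N$. They know $N$ and their own reward functions, and they share a random string. Before each turn they exchange messages of unlimited size with their neighbors in the conflict graph.

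**Theorem 1.** *For any family $\mathcal X$ of deployments, the following are equivalent.*

*(a) $\mathcal X$ is tree-free.*

*(b) For all $K,\tau,L$ there are a silent algorithm and a function $B:(0,1]\to(0,\infty)$ such that*
$$\sum_{t=1}^\infty\mathbb E\{R_n(t)\}\le B(\delta)$$
*for every game in $\mathfrak G(\mathcal X,K,\tau,L)$, every $\boldsymbol\lambda$ with $\delta(\boldsymbol\lambda)\ge\delta>0$, and every agent $n$.*

*(c) For every $\rho$ there are a horizon $T\geq1$ and an informed algorithm with the following property. In every collision game whose conflict graph is a forest in some $X_\rho$, $X\in\mathcal X$, with $\lambda_n\equiv0.48$, every agent has $\mathbb E\{R_n(T)\}\le T/100$.*

*Moreover, a single silent algorithm satisfies (b) for all tree-free families and all finite-range classes.*

Feedback cannot be dropped, as the case of a single unstructured game shows. The *influence graph* of a game has an arc $m\to n$ whenever $I(m\to n)>0$.

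**Corollary 1.** *Let $\Phi$ be a directed graph on $\mathcal N$. Suppose that every arc of $\Phi$ lies on a directed cycle. Then the single algorithm of Theorem 1 has $\sum_t\mathbb E\{R_n(t)\}<\infty$ for all $n$, in every game with influence graph $\Phi$ and for every $\boldsymbol\lambda$ in its capacity region. If some arc lies on no directed cycle, no silent algorithm achieves even $\mathbb E\{R_n(t)\}=o(t)$ on all these instances.*

## 3 Silent Multiplayer Bandit Algorithm

Algorithm 1 works in epochs that grow slowly in length, and each epoch starts afresh. An agent first learns who influences it and spreads this information through the game itself. It then joins a random cluster and plays its part in that cluster's best schedule. Sections 3.1 and 3.2 define the subroutines.

---

**Algorithm 1** Silent QoS Learning

**Input:** $K$ and $\lambda_n$.

**Tuning:** For each level $k\ge3$, a sensitivity $\eta=\eta_k\in(0,1]$, a positive integer $U=U_k$, and a local rule $\xi=\xi^k$ of radius $k$. The *default* tuning is $\eta_k=1/k$, $U_k=k^{3k^2+2}$, and the rules of Lemma 3.

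**Constants at level $k$:** Let $D=\lceil\sqrt{\log k}\rceil$, $M=kU$ and $q=kU^2(M+1)^2$. With $J$ and $Q$ from Section 3.1, let
$$E^{\rm sig}=(3k^2+1)JQ,\qquad E^{\rm play}=k(E^{\rm sig}+2U+2),\qquad E_k=E^{\rm sig}+E^{\rm play}.$$

An epoch that starts after $t$ turns uses the largest $k$ with $E_k\le\sqrt t$, or $k=3$ if there is none. **In each epoch, every agent runs:**

1. **Discovery.** Draw a label $c$ uniformly from $\{1,\dots,q\}$ and run $\mathrm{Signal}((c,\emptyset),7\eta)$. The labels of the returned messages form your *list*.
2. **Record.** For each assignment of actions to your own label and the listed labels, find the first codebook row $j$ that gives these actions to the corresponding messages $(c',\emptyset)$. Store $y_j-\lambda_n$, rounded to a multiple of $1/k$, in your *table*. Then draw $M$ independent uniform *priorities* from $\{1,\dots,q\}$. Your *record* consists of your label, list, table and priorities.
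3. **Flooding.** Let $\mathcal R$ contain your record. Repeat $3k^2$ times: run $\mathrm{Signal}((c,\mathcal R),\eta)$ and add the received records to $\mathcal R$, keeping at most $U$.
4. **Clustering.** Form a directed graph on $\mathcal R$, with an arc $m'\to m$ if the label of $m'$ is in the list of $m$. Form an undirected graph from the arcs that lie on directed cycles of length at most $k$. Compute your cluster $C$ in this graph.
5. **Play.** For a profile $\boldsymbol b$ of $C$, let $\hat u_m(\boldsymbol b)$ be the table entry of $m$, with listed agents outside $C$ set to action $0$. Find a distribution $p$ on at most $|C|+1$ profiles that maximizes
$$\min_{m\text{ interior in }C}\ \sum_{\boldsymbol b}p(\boldsymbol b)\hat u_m(\boldsymbol b).\tag{1}$$
Play your part of each $\boldsymbol b$ for $\lfloor p(\boldsymbol b)E^{\rm play}\rfloor$ turns, and then play $0$ until the epoch ends.

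The choice of $p$ and the order of play are fixed functions of the records of $C$ and its set of interior members. If there is no interior member, or the records are inconsistent, play $0$.

---

By Carathéodory's theorem, the restriction on the support of $p$ does not lower the value of (1).

### 3.1 Signalling Through Rewards

A *message* is a label together with a set of at most $U$ records. Lists have at most $D$ labels and table entries lie in $[-1,1]$, so the set $\mathcal M$ of messages is finite.

The *codebook* is a fixed sequence of rows $z^1,\dots,z^J:\mathcal M\to\{0,\dots,K-1\}$ such that every assignment of actions to at most $2D$ messages occurs in some row. A union bound for independent random rows shows that one exists with
$$J=\lceil2DK^{2D}\log(K|\mathcal M|)\rceil+1.$$
Let $Q=\lceil2\eta^{-2}\log(2kUJ(3k^2+1))\rceil$.

In $\mathrm{Signal}(x,\alpha)$, for each $j=1,\dots,J$, the agent plays $z^j(x)$ for a block of $Q$ turns and stores its average reward $y_j$. A set $S\subseteq\mathcal M$ with $|S|\le D$ *explains* the rewards if $|y_i-y_j|\le3\alpha$ whenever $z^i$ and $z^j$ agree on $S$. The output is the intersection of all explaining sets, with $x$ removed. If no set explains the rewards, the output is empty.

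All agents signal at the same time, and none needs to know the channel.

### 3.2 Distributed and Scalable Clustering

Write $B_H(v,r)$ for the ball of radius $r$ around $v$ in a graph $H$, viewed when needed as a rooted induced subgraph. Let $\mathcal H_\rho$ be the class of graphs isomorphic to a subgraph of some $X_\rho$ with $X\in\mathcal X$.

**Definition 4.** A *local rule* $\xi$ of radius $r$ assigns to every vertex $v$ of every finite graph $H$ a probability distribution $\xi_v$ on $B_H(v,r)$. Every isomorphism between rooted $r$-balls must carry one distribution to the other. The *roughness* of $\xi$ is
$$\ell_\rho(\xi)=\sup\{\|\xi_u-\xi_v\|_1:\ H\in\mathcal H_\rho,\ uv\text{ an edge of }H\}.$$

A rule yields clusters as follows. Vertex $u$ owns the tokens $(u,1),\dots,(u,M)$, which carry its priorities. Vertex $v$ considers the tokens
$$A_v=\{(u,i):1\le i\le\lceil M\xi_v(u)\rceil\}.$$
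Its *leader* is the owner of the token of least priority in $A_v$, with ties broken by label. A *cluster* is the set of vertices with a given leader. A vertex is *interior* if all its neighbors are in its cluster.

### 3.3 QoS Regret Guarantees

**Theorem 2.** *Let $\mathcal X$ be tree-free and fix $K,\tau,L$. There are a tuning of Algorithm 1 and a function $t_0(\delta)$ such that, in every game of $\mathfrak G(\mathcal X,K,\tau,L)$ and for every $\boldsymbol\lambda$ with $\delta(\boldsymbol\lambda)\ge\delta>0$,*
$$\mathbb P(R_n(t)>0)\le e^{-\delta^2\sqrt t/2}\qquad\text{for all }n\text{ and all }t\ge t_0(\delta).\tag{2}$$
*Hence $\sum_t\mathbb E\{R_n(t)\}\le t_0(\delta)^2+O(\delta^{-8})$, and almost surely $R_n(t)=0$ for all large $t$. If $\delta(\boldsymbol\lambda)=0$, then $\mathbb E\{R_n(t)\}=o(t)$ uniformly over the class. Moreover:*

1. *If the class has finite range, the default tuning works.*
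2. *Suppose in addition that $V(r)=O(r^d)$ as $r\to\infty$, for an integer $d\ge1$, and that $L(\gamma)=O(1/\gamma)$. Then some tuning gives $t_0(\delta)=O(\delta^{-c_0d})$, where $c_0$ is an absolute constant.*

For general tree-free families no rate in $\delta$ is possible; see Remark 1 in Section 13.

## 4 QoS Regret Stability Analysis

We now state the lemmas behind Theorem 2. The proofs are in the appendix, and $\mathcal X$ is tree-free throughout this section. Let $\partial_HF$ be the set of vertices outside $F$ that have a neighbor in $F$.

The first lemma finds a set with a small boundary near every vertex.

**Lemma 1.** *For all $\rho,\theta>0$ there is an $s$ such that, for every $H\in\mathcal H_\rho$ and every vertex $v$, some nonempty $F\subseteq B_H(v,s)$ has $|\partial_HF|\le\theta|F|$.*

Removing such sets repeatedly leaves few agents on boundaries. However, it might always leave the same agents there, and their QoS regret would be linear. The next lemma, which is the heart of the paper, gives a guarantee at every vertex.

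Call a rule *finite* if it is rational-valued and equals the point mass at the root for all but finitely many isomorphism types of balls.

**Lemma 2.** *For all $\rho,\varepsilon>0$ there is a finite local rule $\xi$ with $\ell_\rho(\xi)\le\varepsilon$.*

The proof is not constructive. The agents do not need to know which rule it provides, because they can hedge over all finite rules.

**Lemma 3.** *There is one sequence of local rules $\xi^k$, with $\xi^k$ of radius $k$, such that $\ell_\rho(\xi^k)\to0$ for every tree-free family and every $\rho$.*

Next we show that signalling delivers messages along strong influences and invents none.

**Lemma 4.** *Consider a call of $\mathrm{Signal}(\cdot,\alpha)$ by all agents, and let $\boldsymbol a^j$ be the profile played in block $j$. Suppose that $\tau(\rho)\le\alpha/2$, and that the agents within distance $\rho$ of $n$ number at most $D$ and hold distinct messages. Suppose also that the averages of agent $n$ satisfy $|y_j-\mu_n(\boldsymbol a^j)|\le\alpha/2$ for all $j$. Then:*

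- *the output of $n$ contains the message of every $m$ with $I(m\to n)\ge7\alpha$;*
- *every message in the output is held by some $m\neq n$ within distance $\rho$ of $n$ with $I(m\to n)>\alpha$.*

The last lemma shows that the QoS deficit, viewed as a queue as in [1], has negative drift for each agent separately. Define
$$\omega(\gamma)=\inf_{r>0}\big(\tau(r)+\gamma V(r)\big),$$
which tends to $0$ as $\gamma\to0$.

**Lemma 5.** *Fix a level $k$. Let $\gamma\in(0,1]$ and $\rho>0$ satisfy*
$$\tau(\rho)\le\frac\eta2,\qquad49\eta\le\min\Big\{\gamma,\frac1{L(\gamma)}\Big\},\qquad L(\gamma)<k,\qquad V(\rho)\le D,\tag{3}$$
*and suppose that all balls of radius $3k^2+2$ in the graphs $X_\rho$ have at most $U$ vertices. Then for every game in the class, every $\boldsymbol\lambda$, every $n$, and every level-$k$ epoch with past $\mathcal F$,*
$$\mathbb E\Big\{\sum_{t\in\rm epoch}(\lambda_n-r_n(t))\ \Big|\ \mathcal F\Big\}\le(\varepsilon_k-\delta(\boldsymbol\lambda))E_k,\tag{4}$$
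*where*
$$\varepsilon_k=2\omega(\gamma)+\eta+\frac6k+V(\rho)\Big(\ell_\rho(\xi)+\frac1k\Big).\tag{5}$$
*Without these hypotheses, (4) holds with $\varepsilon_k=1$.*

## 5 Examples

### 5.1 Wireless Channel Access

In the soft collision model of [1], a device $n$ that uses channel $i\geq1$ succeeds with probability
$$\frac{g^i_{n,n}}{1+\sum_{m\ne n}g_{m,n}\mathbf 1\{a_m=i\}},$$
and action $0$ means staying idle. Place the devices in $\mathbb R^d$ at mutual distances at least $1$. Assume that $g^i_{n,n}\in[c,1]$ for some $c>0$, and that $g_{m,n}=g_{n,m}=O(\mathrm{dist}(m,n)^{-\beta})$ for some $\beta>d$.

Locality holds with $\tau(\rho)=O(\rho^{d-\beta})$. Since
$$\frac{c\,g_{m,n}}{1+g_{m,n}}\le I(m\to n)\le g_{m,n},$$
feedback holds with $L(\gamma)=O(1/\gamma)$. So devices that see only their own successes achieve every strictly feasible throughput vector, after a transient that does not depend on $N$. If the gains vanish beyond a fixed distance, the transient is polynomial in $1/\delta$.

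### 5.2 Networks of Exponential Growth

Growth is not the right criterion. Consider the rooted tree in which a vertex of depth $i$ has one child if $(i\bmod4^j)\ge4^j-j$ for some $j\ge1$, and two children otherwise. Among any initial segment of depths, a fraction of at most $\sum_jj4^{-j}=4/9$ is non-branching. So the finite truncations of this tree, with the graph metric, grow exponentially.

They are nevertheless tree-free. Given $\rho$, choose $h_0$ with $2^{h_0}>2(h_0+1)\rho+1$. For large $j$, mark the vertices in the middle of the runs of $j$ non-branching depths that occur with period $4^j$. The ball of radius $(h_0+1)\rho$ around a marked vertex is a path, and deleting the marked vertices leaves pieces of bounded size.

In a copy of $\mathsf T_h$ in $X_\rho$, a node of depth at most $h-h_0$ cannot be within distance $\rho$ of a marked vertex, because its descendants would not fit in that path. All these nodes therefore lie in one piece, which bounds $h$.

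## 6 Conclusion

We characterized the networks on which the dynamic capacity region can be learned at a cost per agent that is independent of network size. If informed, communicating agents can do so for the collision channel, then silent anonymous agents can do so for every local game with feedback. Both are possible exactly when deep binary trees are absent.

The characterization concerns agents that are not told their positions and that hear only from agents they interact with. Positions would change the answer, since the collision game on a tree is easy for agents that know their depth. We also assume a common turn counter, as [1] does. Removing it, and finding the best dependence on $\delta$ for Euclidean deployments, remain open.

# Appendix

## 7 Proof of Lemma 1

Choose an integer $j$ with $(1+\theta)^j\ge3$, and $h\geq1$ such that no $X_{j\rho}$ contains $\mathsf T_h$. Let $s=jh$, and suppose that the claim fails at a vertex $v$ of $H$.

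Let $A\subseteq B_H(v,s-j)$ be nonempty. Adding the boundary $j$ times shows that the $j$-neighborhood of $A$ has at least $3|A|\ge2|A|+1$ vertices. By Hall's theorem, we can give each $u\in B_H(v,s-j)$ two *children* in $B_H(u,j)\setminus\{v\}$, with all children distinct.

Map the empty word to $v$, and map a binary word $wi$ to the $i$-th child of the image of $w$. This is defined for words of length at most $h$. If two nonempty words have the same image, they have the same last letter and their prefixes have the same image. Since $v$ is nobody's child, the map is injective.

Each child is within distance $j\rho$ of its parent in the deployment. So $X_{j\rho}$ contains $\mathsf T_h$, a contradiction. ∎

## 8 Proof of Lemma 2

We construct a rule of roughness at most $2\varepsilon$. Let $\Delta\ge2$ bound the degrees in $\mathcal H_\rho$. Choose $\Lambda\ge e$ and $\theta$ with
$$\frac{2\Delta\log(2\Delta)}{\log\Lambda}\le\frac\varepsilon3,\qquad\theta=\frac{\varepsilon}{36\Delta\Lambda}.\tag{6}$$
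Take $s$ from Lemma 1 and an integer $\kappa\ge4\Delta^{2s+4}/\varepsilon$.

### 8.1 The space of views

A *view* is an isomorphism class of connected rooted graphs, finite or infinite, with vertices colored by $\{1,\dots,\kappa\}$, such that:

- every finite subgraph belongs to $\mathcal H_\rho$;
- distinct vertices at distance at most $2s+3$ have different colors.

Let $\Omega$ be the set of views. A basic open set prescribes the colored ball of some radius around the root. There are finitely many balls of each radius and both conditions are closed, so $\Omega$ is compact and metrizable.

Write $x\sim y$ if $y$ arises from $x$ by moving the root to a neighbor. This is a Borel graph on $\Omega$ of degree at most $\Delta$. Color each view by the color of its root. Paths in $\Omega$ lift to paths inside a view, so distinct points of $\Omega$ at distance at most $2s+3$ have different colors.

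Re-rooting maps the $(s+1)$-ball inside a view $x$ onto $B_\Omega(x,s+1)$. This map is an isomorphism, since an identified pair or an extra edge would give two distinct vertices of the same color within distance $2s+3$. Hence Lemma 1, applied to $(s+1)$-balls, holds at every vertex of every subgraph of $\Omega$.

A *selector* is a Borel map $f$ that assigns to each view a distribution on the colors occurring within distance $s$ of its root. It is *local* if it depends only on the colored ball of some fixed radius. Let
$$g_f(x)=\sum_{y\sim x}\|f(x)-f(y)\|_1.$$
We seek a local selector with $g_f<\varepsilon$ everywhere.

### 8.2 A selector that is good on average

Fix a Borel probability measure $\nu$ on $\Omega$. We construct a selector with $\int g_f\,d\nu\le2\varepsilon/3$.

**Relative weights.** For a measure $\nu'$, let $(A\nu')(S)=\int|\{y\in S:y\sim x\}|\,d\nu'(x)$. Put $\sigma=\sum_{i\ge0}(2\Delta)^{-i}A^i\nu$. Then
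$$\nu\le\sigma,\qquad\sigma(\Omega)\le2,\qquad A\nu\le A\sigma\le2\Delta\sigma.\tag{7}$$
In particular, the neighbors of a $\sigma$-null set form a $\sigma$-null set.

Such a measure has a Radon–Nikodym cocycle [25, Section 8]. That is, after discarding a null union of components, there is a Borel function $w>0$ on pairs in a common component such that $w(x,z)=w(x,y)w(y,z)$ and
$$\int\sum_yF(x,y)\,d\sigma(x)=\int\sum_yF(y,x)\,w(x,y)\,d\sigma(x)\tag{8}$$
for all Borel $F\ge0$. The sums run over the component of $x$.

Taking $F(x,y)=\mathbf 1\{x\sim y,\ y\in S\}$ shows that $\sum_{y\sim x}w(x,y)$ is the density of $A\sigma$ with respect to $\sigma$. By (7) and $w(x,y)w(y,x)=1$, after discarding another null union of components,
$$\frac1{2\Delta}\le w(x,y)\le2\Delta\qquad\text{whenever }x\sim y.\tag{9}$$
On the discarded views, let $f$ be the point mass at the root color.

**Making the weights equal.** Lemma 1 counts vertices, so we pass to a space where all vertices weigh the same. On $\Omega\times(0,\infty)$, join $(x,t)$ to $(y,t/w(x,y))$ for each $y\sim x$, and give $(x,t)$ the color of $x$. By the cocycle identity, each component projects isomorphically onto a component of $\Omega$.

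Let $\pi$ be the product of $\sigma$ and Lebesgue measure. Equation (8) and a linear change of the variable $t$ give
$$\int\sum_{p'}F(p,p')\,d\pi(p)=\int\sum_{p'}F(p',p)\,d\pi(p)\tag{10}$$
for all Borel $F\ge0$ on pairs in a common component. Let $Y$ be the subgraph induced on $\Omega\times[1/\Lambda,1]$. Then $\pi(Y)\le2$.

**Carving.** Start with $W=Y$ and cycle through the colors. In the step for a given color, every $p\in W$ of that color picks a nonempty $F_p\subseteq B_W(p,s)$ with $|\partial_WF_p|\le\theta|F_p|$. It takes the first such set in a fixed order on sets of colors, so the choice is Borel. Points of the same color are more than $2s+3$ apart, so the sets $F_p\cup\partial_WF_p$ are disjoint.

Call $F_p$ a *tile* with center $p$. Add $\partial_WF_p$ to a set $Z$, initially empty, and delete $F_p\cup\partial_WF_p$ from $W$.

While a point remains in $W$, its $s$-ball in $Y$ loses a point in every cycle. So $W$ is empty after $\Delta^{s+1}$ cycles. At that time the tiles and $Z$ partition $Y$, and no edge joins two different tiles.

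Let each point of $Z$ spread one unit of mass evenly over the tile with which it was deleted. No point receives more than $\theta$, so (10) gives
$$\pi(Z)\le\theta\pi(Y)\le2\theta.\tag{11}$$

**Averaging.** For a point $(x,t)$ in a tile, let $c(x,t)$ be the color of the tile's center. For a point in $Z$, let it be the point's own color. With $\boldsymbol e_c$ denoting the point mass at $c$, define
$$f(x)=\frac1{\log\Lambda}\int_{1/\Lambda}^1\boldsymbol e_{c(x,t)}\frac{dt}t,\qquad z(x)=\frac1{\log\Lambda}\int_{1/\Lambda}^1\mathbf 1_Z(x,t)\frac{dt}t.$$
Then $f$ is a selector, and $\int z\,d\sigma\le2\theta\Lambda$ by (11).

Let $y\sim x$ and $w=w(x,y)$. The measure $dt/t$ is scale invariant, so
$$f(y)=\frac1{\log\Lambda}\int_{w/\Lambda}^{w}\boldsymbol e_{c(y,t/w)}\frac{dt}t.$$
By (9), the symmetric difference of $[1/\Lambda,1]$ and $[w/\Lambda,w]$ has $dt/t$-measure at most $2\log(2\Delta)$. For $t$ in both intervals, $(x,t)$ and $(y,t/w)$ are adjacent in $Y$. They lie in the same tile unless one of them is in $Z$. Hence
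$$\|f(x)-f(y)\|_1\le\frac{2\log(2\Delta)}{\log\Lambda}+2z(x)+2z(y).$$
Summing over $y\sim x$, integrating, and using (6) and (7), we obtain
$$\int g_f\,d\nu\le\frac\varepsilon3+2\Delta\int z\,d\nu+2\int z\,d(A\nu)\le\frac\varepsilon3+6\Delta\cdot2\theta\Lambda=\frac{2\varepsilon}3.$$

### 8.3 From the average to every view

Let $f_r$ be the conditional expectation of $f$ under $\sigma$ given the colored $r$-ball, for $r\ge s$. On balls of measure zero, use the point mass at the root color. Then $f_r$ is a local selector, and $f_r\to f$ in $L^1(\sigma)$ by martingale convergence. By (7),
$$\Big|\int g_{f_r}\,d\nu-\int g_f\,d\nu\Big|\le3\Delta\int\|f_r-f\|_1\,d\sigma\longrightarrow0.$$
So for every probability measure $\nu$, some *local* selector has $\int g_f\,d\nu<\varepsilon$.

Local selectors form a convex set. For such a selector, $g_f$ is continuous on $\Omega$, and $g_f(x)$ is convex in $f$. Therefore
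$$\mathcal U=\{g\in C(\Omega):\ g\ge g_f\text{ for some local selector }f\}$$
is convex.

Suppose that $\mathcal U$ misses the open convex set $\mathcal O=\{g\in C(\Omega):\max g<\varepsilon\}$. By the Hahn–Banach and Riesz theorems, there is a nonzero finite signed measure $\nu$ with
$$\sup_{g\in\mathcal O}\int g\,d\nu\le\inf_{g\in\mathcal U}\int g\,d\nu.$$
The set $\mathcal O$ is closed under subtracting nonnegative functions, so $\nu\ge0$. Normalize $\nu$ to a probability measure. The left side then equals $\varepsilon$, while we have just shown that the right side is smaller.

This contradiction gives a local selector $f$, of some radius $r\ge s$, with $g_f<\varepsilon$ everywhere. Both $f$ and $g_f$ take finitely many values. A small perturbation that preserves supports therefore makes $f$ rational-valued and keeps $g_f<\varepsilon$.

### 8.4 Removing the colors

Color the vertices of $H\in\mathcal H_\rho$ independently and uniformly. Call a vertex *clean* if no other vertex within distance $2s+3$ has its color. A given vertex fails to be clean with probability at most $\Delta^{2s+4}/\kappa\le\varepsilon/4$.

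For a clean vertex $v$, its component in the subgraph induced by the clean vertices is a view $x$. Each color in the support of $f(x)$ names a unique vertex within distance $s$ of $v$ in that component. So $f(x)$ defines a distribution $\xi'_v$ on vertices. If $v$ is not clean, let $\xi_v'$ be the point mass at $v$.

If $u$ and $v$ are adjacent and clean, the colors in the union of their two $s$-balls in the clean subgraph are distinct. Hence $\|\xi'_u-\xi'_v\|_1<\varepsilon$. It follows that $\xi_v=\mathbb E\{\xi'_v\}$ satisfies
$$\|\xi_u-\xi_v\|_1\le\varepsilon+2\cdot\frac\varepsilon2=2\varepsilon$$
on every edge.

The distribution $\xi_v$ is rational, depends only on $B_H(v,r+2s+3)$, and respects isomorphisms. Only finitely many such balls occur in $\mathcal H_\rho$. Using the point mass at the root on all other balls gives a finite rule. ∎

## 9 Proof of Lemma 3

There are countably many finite rules. Enumerate them as $\zeta^1,\zeta^2,\dots$, and fix $j$. For a vertex $v$ of a finite graph $H$ and for $i\le j$, define
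$$l_i(v)=\max_{u\sim v}\|\zeta^i_u-\zeta^i_v\|_1,\qquad\bar l_i(v)=\max_u\Big(l_i(u)-\frac{\mathrm{dist}_H(u,v)}{j^2}\Big),$$
with $l_i(v)=0$ for an isolated vertex. Define
$$p_i(v)=\frac{e^{-j\bar l_i(v)}}{\sum_{i'\le j}e^{-j\bar l_{i'}(v)}},\qquad\psi^j_v=\sum_{i\le j}p_i(v)\zeta^i_v.$$
Since $0\le l_i\le2$, only vertices within distance $2j^2$ of $v$ matter in $\bar l_i(v)$. So $\psi^j$ is a local rule of some radius $r_j\ge j$.

Across an edge $uv$, each $\bar l_i$ changes by at most $j^{-2}$. Each $p_i$ therefore changes by a factor of at most $e^{2/j}$, and
$$\|\psi^j_u-\psi^j_v\|_1\le\sum_{i\le j}p_i(v)\bar l_i(v)+e^{2/j}-1\overset{(a)}\le\min_{i\le j}\bar l_i(v)+\frac{\log j}j+e^{2/j}-1.$$
In (a) we used that $j\sum_ip_i\bar l_i$ equals the entropy of $p$ minus $\log\sum_ie^{-j\bar l_i}$.

On $\mathcal H_\rho$ we have $\bar l_i\le\ell_\rho(\zeta^i)$, so Lemma 2 gives $\ell_\rho(\psi^j)\to0$. Let $\xi^k=\psi^j$ for the largest $j$ with $r_j\le k$, or the point-mass rule if there is none. This sequence does not depend on $\mathcal X$ or $\rho$. ∎

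## 10 Proof of Lemma 4

Let $x_m$ be the message of agent $m$, and let $S^*$ be the set of messages held within distance $\rho$ of $n$. Let $\bar\mu(\boldsymbol a)$ be the value of $\mu_n$ after all actions outside this ball are reset to $0$. By locality, $|y_j-\bar\mu(\boldsymbol a^j)|\le\alpha$ for all $j$.

Rows that agree on $S^*$ have the same value of $\bar\mu$, so $S^*$ explains the rewards. If $m\neq n$ is in the ball and $I(m\to n)\le\alpha$, then rows that agree on $S^*\setminus\{x_m\}$ have values of $\bar\mu$ within $\alpha$ of each other. So this smaller set also explains the rewards. This proves the second claim.

Now let $I(m\to n)\ge7\alpha$. Then $m$ is in the ball, because $7\alpha>\tau(\rho)$. There are two profiles that differ only at $m$ and whose values of $\bar\mu$ differ by at least $7\alpha-2\tau(\rho)\ge6\alpha$.

Take any $S$ with $|S|\le D$ and $x_m\notin S$. Since $|S\cup S^*|\le2D$, there are rows $i$ and $j$ that realize these two profiles on $S^*$ and equal $0$ on $S\setminus S^*$. These rows agree on $S$, but $|y_i-y_j|\ge4\alpha$. Thus every explaining set contains $x_m$. ∎

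## 11 Proof of Lemma 5

Write $\delta=\delta(\boldsymbol\lambda)$. Since $\delta\le1-\lambda_n$, every profile satisfies
$$\mu_n(\boldsymbol a)-\lambda_n\ge\delta-1.\tag{12}$$
This gives (4) with $\varepsilon_k=1$. For the main claim, condition on $\mathcal F$ throughout, and write $\mathcal B_i=B_{X_\rho}(n,i)$.

### 11.1 A clean event near agent $n$

Let $\mathcal E$ be the event that all labels and priorities drawn in $\mathcal B_{3k^2+2}$ are distinct, and that every block average of every agent $m$ there is within $\eta/2$ of the corresponding value of $\mu_m$.

By the choice of $q$, the first requirement fails with probability at most $1/k$. By the Azuma–Hoeffding inequality, a given block average fails with probability at most $2e^{-Q\eta^2/2}$. There are at most $UJ(3k^2+1)$ such averages, so
$$\mathbb P(\mathcal E^c)\le2/k.\tag{13}$$
We assume nothing about agents farther away.

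Define a directed graph $\Gamma$ on all agents, with an arc $m'\to m$ if $m'$ is adjacent to $m$ in $X_\rho$ and its label is in the list of $m$. Let $H$ be the undirected graph formed by the arcs of $\Gamma$ that lie on directed cycles of length at most $k$. Whether or not $\mathcal E$ holds, $H$ belongs to $\mathcal H_\rho$ and is determined before the priorities are drawn.

On $\mathcal E$, Lemma 4 applies to every agent of $\mathcal B_{3k^2+1}$ in every call. For such an agent $m$, the discovery step gives three facts:

- its list consists exactly of the labels of its in-neighbors in $\Gamma$;
- each of these in-neighbors has influence greater than $7\eta$ on $m$;
- every $m'$ with $I(m'\to m)\ge49\eta$ is one of them.

Call $m'$ *strong for* $m$ if $I(m'\to m)\ge\gamma$. By feedback and (3), the pair $m'\to m$ then lies on a directed cycle of length at most $k$ whose steps all have influence at least $49\eta$. Each step is an edge of $X_\rho$, since $49\eta>\tau(\rho)$. If $m\in\mathcal B_{2k}$, the cycle stays in $\mathcal B_{3k}$, so on $\mathcal E$ it is a cycle of $\Gamma$. Thus, on $\mathcal E$,
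$$\text{every agent that is strong for some }m\in\mathcal B_{2k}\text{ is adjacent to }m\text{ in }H.\tag{14}$$

### 11.2 The neighbors of $n$ compute their true clusters

Assume $\mathcal E$. We claim that after $i\le3k^2$ flooding rounds, each $m\in\mathcal B_{3k^2+1-i}$ holds only true records of agents in $B_{X_\rho}(m,i)$, and holds the record of every agent with a $\Gamma$-path of length at most $i$ to $m$.

This is clear for $i=0$. For the induction step, apply Lemma 4 with $\alpha=\eta$. Agent $m$ receives messages only from its neighbors in $X_\rho$, and it receives the messages of all its in-neighbors in $\Gamma$. No record is dropped, because $|\mathcal B_{3k^2+1}|\le U$. This proves the claim.

Now fix $m\in\mathcal B_1$. Since labels are distinct, the directed graph it builds is an induced subgraph of $\Gamma$. Its undirected graph is therefore a subgraph of $H$.

The endpoints of an edge of $H$ are joined in both directions by $\Gamma$-paths of length at most $k-1$. So every vertex of a directed cycle of length at most $k$ that meets $B_H(m,3k)$ has a $\Gamma$-path to $m$ of length at most $(3k+1)(k-1)\le3k^2$. Hence $m$ finds all edges of $H$ that meet $B_H(m,3k)$.

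The cluster of $m$ lies in $B_H(m,2k)$, and the leader of a vertex is determined within distance $k$ of it. So $m$ correctly computes its cluster in $H$ and the interior members of that cluster.

### 11.3 Agent $n$ is usually interior

Condition on $H$, and let $m$ be a neighbor of $n$ in $H$. The supports of $\xi_n$ and $\xi_m$ lie in $\mathcal B_{k+1}$, so
$$|A_n\cup A_m|\ge M,\qquad|A_n\triangle A_m|\le M\ell_\rho(\xi)+U.$$
If $\mathcal E$ holds and the two leaders differ, the least priority in $A_n\cup A_m$ is attained by a unique token, which lies in $A_n\triangle A_m$. By symmetry among the tokens, the latter event has probability at most $\ell_\rho(\xi)+1/k$. Hence
$$\mathbb P(\mathcal E\text{ holds and }n\text{ is not interior})\le V(\rho)\big(\ell_\rho(\xi)+1/k\big).\tag{15}$$

### 11.4 Concluding the proof

If two profiles agree at $m$ and at all agents that are strong for $m$, their values of $\mu_m$ differ by at most $\omega(\gamma)$. To see this, change the differing actions within distance $r$ of $m$ one at a time, and then change all the others at once.

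Assume that $\mathcal E$ holds and that $n$ is interior in its cluster $C\subseteq\mathcal B_{2k}$. Let $m\in C$ be interior. The agents that are strong for $m$ are in its list, and by (14) they are in $C$. Therefore
$$|\hat u_m(\boldsymbol b)-(\mu_m(\boldsymbol a)-\lambda_m)|\le e_1:=\omega(\gamma)+\frac\eta2+\frac1k\tag{16}$$
whenever the full profile $\boldsymbol a$ agrees with $\boldsymbol b$ at $m$ and at the agents strong for $m$.

Take an optimal distribution in Definition 1 and restrict it to $C$. By (16), the value of (1) is at least $\delta-e_1$. Rounding $p$ to whole turns costs at most $2(U+1)/E^{\rm play}\le1/k$.

Agent $n$ and all agents strong for it lie in $C\cap\mathcal B_1$. By Section 11.2 they follow the same schedule. Applying (16) again, the average of $\mu_n(\boldsymbol a(t))-\lambda_n$ over Step 5 is at least $\delta-2e_1-1/k$, whatever the other agents do.

Signalling occupies at most a fraction $1/k$ of the epoch. Use (12) for these turns and on the failure events in (13) and (15). The expected average of $\mu_n(\boldsymbol a(t))-\lambda_n$ over the epoch is then at least
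$$\delta-2e_1-\frac4k-V(\rho)\Big(\ell_\rho(\xi)+\frac1k\Big)=\delta-\varepsilon_k.$$
Since $r_n(t)$ has conditional mean $\mu_n(\boldsymbol a(t))$, this is (4). ∎

## 12 Proof of Theorem 2

### 12.1 Choosing the tuning

In each case we obtain (4) with a sequence $\varepsilon_k\to0$ that depends only on the class. We may always take $\varepsilon_k\le1$.

**Finite range.** Use the default tuning and fix $\rho$ with $\tau(\rho)=0$. For large $k$ we have $V(\rho)\le D\le k$, so balls of radius $3k^2+2$ in $X_\rho$ have at most $U_k$ vertices. For each fixed $\gamma$, condition (3) holds for large $k$, and (5) tends to $2\omega(\gamma)$ by Lemma 3. Since $\gamma$ is arbitrary, we can take $\varepsilon_k\to0$.

**General $\tau$.** Keep the default $U_k$ and $\xi^k$. For each $j\geq1$, put $\gamma_j=1/j$ and $\eta^{(j)}=\min\{\gamma_j,1/L(\gamma_j)\}/49$. Choose $\rho_j$ with $\tau(\rho_j)\le\eta^{(j)}/2$.

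By Lemma 3 there are $k_1<k_2<\cdots$ such that, with these parameters and any $k\ge k_j$, the hypotheses of Lemma 5 hold and (5) is at most $2\omega(1/j)+1/j$. Set $\eta_k=\eta^{(j)}$ for $k_j\le k<k_{j+1}$, and $\eta_k=1$ for $k<k_1$.

**Polynomial growth.** Fix $\rho$ with $\tau(\rho)=0$. Take $\eta_k=1/k$, $U_k=k^{2d+1}$, and $\gamma=c/k$ for a large enough constant $c$. The hypotheses of Lemma 5 hold for large $k$, and $\omega(\gamma)\le\gamma V(\rho)$.

For the rule, let $\beta=\log(2U)/k$ and
$$\phi_v(x)=\max\{e^{-\beta\,\mathrm{dist}_H(v,x)}-e^{-\beta k},\,0\},\qquad\xi_v=\phi_v/\|\phi_v\|_1.$$
Note that $\|\phi_v\|_1\ge\phi_v(v)\ge1/2$. For an edge $uv$, both $\phi_u$ and $\phi_v$ vanish outside $B_H(v,k)$, which has at most $U$ vertices. Pointwise, $|\phi_u-\phi_v|\le(e^\beta-1)(\phi_v+e^{-\beta k})$. Hence
$$\|\phi_u-\phi_v\|_1\le(e^\beta-1)\big(\|\phi_v\|_1+\tfrac12\big)\le2(e^\beta-1)\|\phi_v\|_1.$$
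Normalizing gives $\ell_\rho(\xi)\le4(e^\beta-1)$, so $\varepsilon_k=O(\log k/k)$.

Finally, $K^{2D}=k^{o(1)}$, and a message can be encoded with $k^{O(d)}$ bits. So $E_k\le k^{c_1d}$ for large $k$, where $c_1\geq1$ is an absolute constant.

### 12.2 From drift to QoS regret

The levels and lengths of the epochs are deterministic, and the levels tend to infinity. Let $t\ge E_3^2$. Every epoch that starts by turn $t$ has length at most $\sqrt t$.

Let $f_1,f_2,\dots$ be the lengths of the epochs completed by turn $t$, and let $k(1),k(2),\dots$ be their levels. Then
$$G(t):=\sum_i\varepsilon_{k(i)}f_i=o(t),\qquad\sum_if_i\ge t-\sqrt t,\qquad\sum_if_i^2\le t^{3/2}.$$
Suppose that $\delta(\boldsymbol\lambda)\ge\delta\ge0$. By (4),
$$\lambda_nt-\sum_{i=1}^tr_n(i)\le\Psi+G(t)+2\sqrt t-\delta t,\tag{17}$$
where $\Psi$ is a sum of martingale differences, the $i$-th of which has a conditional range of length at most $f_i$.

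For $\delta>0$, choose $t_0(\delta)\ge E_3^2$ so that $G(t)+2\sqrt t\le\delta t/2$ for all $t\ge t_0(\delta)$. For such $t$, the Azuma–Hoeffding inequality gives
$$\mathbb P(R_n(t)>0)\le\mathbb P(\Psi>\delta t/2)\le\exp\Big(-\frac{2(\delta t/2)^2}{t^{3/2}}\Big),$$
which is (2). The bound on the sum follows from $R_n(t)\le t$ and $\sum_tte^{-\delta^2\sqrt t/2}=O(\delta^{-8})$. The almost sure claim follows from the Borel–Cantelli lemma.

For $\delta=0$, (17) gives $\mathbb E\{R_n(t)\}\le t^{3/4}+G(t)+2\sqrt t=o(t)$.

Under polynomial growth, the epochs that start before turn $\sqrt t$ have total length $O(\sqrt t)$. For large $t$, all later epochs have level $k\ge\frac12t^{1/(4c_1d)}$ and $\varepsilon_k\le k^{-1/2}$. So $G(t)=O(t^{1-1/(8c_1d)})$, and we can take $t_0(\delta)=O(\delta^{-8c_1d})$. ∎

## 13 Proofs of Theorem 1 and Corollary 1

### 13.1 Proof of Theorem 1

Theorem 2 gives (a)⇒(b), and its first item gives the claim about a single algorithm.

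For (b)⇒(c), note that the collision games in (c) belong to $\mathfrak G(\mathcal X,2,\tau,L)$ with $\tau(r)=\mathbf 1\{r<\rho\}$ and $L\equiv1$. A silent algorithm is also an informed one, so any $T\ge100B(0.02)$ works.

For (c)⇒(a), suppose that for some $\rho$ the graphs $X_\rho$ contain arbitrarily deep binary trees. Fix any $T$ and any informed algorithm. Bollobás [24] proved that there are $3$-regular graphs of arbitrarily large girth in which every independent set contains less than $6/13$ of the vertices. Let $G'$ be such a graph, with girth greater than $4T+3$.

Choose $h\ge4T+4$ with $2^h\ge|G'|$, and a deployment whose graph $X_\rho$ contains $\mathsf T_h$. Let $N$ be its size. Use this tree as the conflict graph, with all other agents isolated, and assign the identifiers uniformly at random. Let $n$ be a node of depth $2T+2$.

In one turn, information travels at most two edges: one by a message and one by a reward. So the first $T$ rewards of an agent are determined by $N$, the shared string, and its $(2T+1)$-ball with the identifiers and private coins in it.

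Run the same programs on $G'$, with the same input $N$ and uniformly random distinct identifiers from $\{1,\dots,N\}$. Every $(2T+1)$-ball of $G'$ is isomorphic to the ball of $n$, and its identifiers have the same law. So the run is well defined, and every vertex of $G'$ has the same expected total reward as $n$.

In each turn, the rewarded vertices of $G'$ form an independent set. This expected total is therefore at most $6T/13$, and
$$\mathbb E\{R_n(T)\}\ge\Big(0.48-\frac6{13}\Big)T>\frac T{100}.$$
The same bound holds for some fixed assignment of identifiers, so (c) fails. ∎

*Remark 1.* On tree-free families, $B(\delta)$ can be forced to grow arbitrarily fast as $\delta\to0$. For each odd $j$, replace every edge of $\mathsf T_{h_j}$ by a path of length $j$, and use the graph metric. For each $r$, all but finitely many of these deployments have $r$-balls of size at most $3r+1$. So the family is tree-free for any choice of the depths $h_j$.

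Inserting two vertices into an edge raises the independence number by exactly one. The same subdivision of $G'$ therefore has independence ratio at most $\frac12-\frac1{39j}$. Set $\lambda_n\equiv\frac12-\frac1{78j}$, which has margin at least $\frac1{78j}$. The argument above, applied to a vertex of the subdivided $G'$ with least expected reward, gives an agent with $\mathbb E\{R_n(T)\}\ge T/(78j)$. Increasing $h_j$ makes $T$ as large as we wish.

### 13.2 Proof of Corollary 1

Suppose that every arc of $\Phi$ lies on a directed cycle, and fix a game with influence graph $\Phi$. Put all agents at mutual distance $1$. This single deployment is a tree-free family, and the game has finite range. Feedback holds with any constant $L$ that exceeds both $N$ and the reciprocals of the positive influences. Theorem 1 now applies.

Suppose instead that the arc $m\to n$ lies on no directed cycle. Let $\deg^-(i)$ be the in-degree of $i$. We define two games with deterministic rewards, indexed by $b\in\{0,1\}$. For $i\ne n$, let $\lambda_i=0$ and
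$$\mu_i(\boldsymbol a)=\frac{1+|\{j:\ j\to i,\ a_j=0\}|}{1+\deg^-(i)}.$$
Let $\lambda_n=0.7$ and
$$\mu_n(\boldsymbol a)=\frac34\mathbf 1\{a_m=b\}+\frac{1+|\{j\ne m:\ j\to n,\ a_j=0\}|}{4\deg^-(n)}.$$
Both games have influence graph $\Phi$. Any profile with $a_m=b$ shows that $\delta(\boldsymbol\lambda)>0$.

Consider the set consisting of $m$ and all agents with a directed path to $m$. It does not contain $n$, and no arc enters it from outside. So under a silent algorithm, the actions of $m$ have the same law in both games.

For each $T$, there is a $b$ that $m$ plays at most $T/2$ times in expectation. In that game, agent $n$ collects at most $5T/8$ in expectation, so $\mathbb E\{R_n(T)\}\ge0.075\,T$. One of the two games satisfies this for infinitely many $T$. ∎
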